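# FEDSCP: A SWITCHING CUTTING-PLANE METHOD FOR CONSTRAINED FEDERATED OPTIMIZATION WITH $\tilde{\mathcal O}(nd+d^2)$ BITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many bits $n$ clients must send to solve a non-smooth convex problem with a functional constraint in $\mathbb R^d$. Compressed switching gradient methods send about $nd/\epsilon^2$ numbers. Cutting-plane methods depend only logarithmically on the accuracy, but they send $\tilde{\mathcal O}(nd^2)$ bits, because every client contributes a vector to every cut. We present FEDSCP, which finds an $\epsilon$-solution with $\mathcal O(d(n+d)\log^2(1/\epsilon))$ bits, counting all uploads and counting each broadcast once. In a typical iteration, every client reports three scalars and only one client uploads a vector. The method needs no smoothness, strong convexity, similarity between clients, or constraint qualification, and it has a polynomial-time version. For $n\ge d$ and small $\epsilon$, its cost is optimal up to one logarithmic factor. In that regime, general constrained convex optimization is essentially as cheap as averaging one vector per client. The analysis rests on a one-sided property of control variates, which lets a single sampled client supply a valid soft cut.

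## 1 INTRODUCTION

We consider the federated problem

$$w^*\in\arg\min_{w\in\mathcal X}\Big\{f(w):=\tfrac1n\sum_{j=1}^nf_j(w)\quad\text{s.t.}\quad g(w):=\tfrac1n\sum_{j=1}^ng_j(w)\le0\Big\},\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is a convex body and only client $j$ knows the convex functions $f_j$ and $g_j$. FEDSGM (Anonymous) solves (1) with Polyak's switching rule. It first collects a scalar constraint value from each active client and then collects compressed updates. Compression, local steps and client sampling are all meant to reduce communication, so it is natural to ask how little communication suffices. **Three obstacles** stand in the way.

• **Non-smoothness.** Subgradients at nearby points can be very different. The usual argument that a stored gradient predicts the next one therefore fails.

• **Cancellation between clients.** Near the solution, large local subgradients nearly cancel. One client's subgradient can point away from $w^*$, and a cut built from it can remove $w^*$.

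• **Functional constraints.** Without a constraint qualification, a Lagrange multiplier need not exist.

**Limitations of existing approaches.** The table lists total communication up to logarithmic factors, for unit diameter and Lipschitz constant. Earlier bounds for general convex functions are either polynomial in $1/\epsilon$ or charge $d^2$ bits to each client. Appendix C discusses this literature.

| Approach | Problem class | Bits |
|---|---|---|
| FEDSGM; SAFE-EF (Islamov et al., 2025) | convex, constrained | $nd/\epsilon^2$ |
| Local steps (Scaman et al., 2018) | convex | $nd/\epsilon$ |
| Smoothing and variance reduction (Woodworth & Srebro, 2016) | convex | $nd+\sqrt n\,d/\epsilon$ |
| Cutting planes (Tsitsiklis & Luo, 1987; Ghadiri et al., 2024) | convex | $nd^2$ |
| Preconditioning (Ghadiri et al., 2024) | least squares | $nd+d^2$ |
| **FEDSCP** | **convex, constrained** | $\boldsymbol{nd+d^2}$ |

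Our starting point is the scalar query of FEDSGM. We use it to choose the function to update, and also to choose the one client whose vector is worth sending.

**Contributions: FEDSCP**

1. **Additive dependence on clients and dimension.** FEDSCP solves (1) in $\mathcal O(d\log(1/\epsilon))$ iterations with
$$\mathcal O\big((n+d)\log(1/\epsilon)\big)$$
vector uploads in total (Theorem 1). A distributed cutting-plane method uses $\Theta(nd\log(1/\epsilon))$.

2. **Polynomial time with light clients.** In each iteration, a client needs only its function values, one subgradient and logarithmically many inner products (Theorem 2).

3. **Partial participation without an error floor.** Under uniform client sampling, the accuracy and the bit count are unchanged (Corollary 1).

4. **Near-optimality.** For small $\epsilon$, every protocol needs $\Omega(nd\log(1/\epsilon))$ uplink bits. The number of rounds is also nearly optimal among methods with a bounded number of local steps (Theorem 3).

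5. **Derivative-free optimization.** A variant solves (1) from $\tilde{\mathcal O}(nd+d^2)$ values of the individual functions (Theorem 4).

To our knowledge, the bounds in items 1 and 5 are new even without the constraint.

## 2 PROBLEM SETUP AND PRELIMINARIES

**Notation.** We write $[z]_+=\max\{z,0\}$, $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal X}$ for projection onto $\mathcal X$, and $\nabla$ for a subgradient. The letter $h$ stands for $f$ or $g$.

**Assumption 1.** *The set $\mathcal X$ is known to all parties. It is compact and convex, has nonempty interior, contains the origin, and has diameter at most $D$. Problem (1) is feasible.*

**Assumption 2.** *Each $f_j$ and $g_j$ is convex and bounded in absolute value by $GD$ on $\mathcal X$. At any point of $\mathcal X$, client $j$ can compute their values and subgradients of norm at most $G$.*

An $\epsilon$-solution is a point $\hat w\in\mathcal X$ with $f(\hat w)-f(w^*)\le\epsilon$ and $g(\hat w)\le\epsilon$. For $0<\epsilon\le GD$, put
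$$L:=\lceil\log_2(2GD/\epsilon)\rceil .$$
Our bounds involve $G$ and $D$ only through $L$. Algorithms and proofs are written after rescaling to $G=D=1$.

**Communication model.** Clients send self-delimiting bit strings to the server, and the server broadcasts to all clients. The cost is the total length of the uploads plus the total length of the broadcasts.

**Quantization.** The map $Q$ rounds each coordinate to the nearest multiple of $\epsilon/(24\sqrt d)$, so $\|Q(v)-v\|\le\epsilon/24$. Encode an integer $z$ with $\mathcal O(\log(2+|z|))$ bits. By concavity of the logarithm, a grid vector of norm $\mathcal O(1)$ then takes $\mathcal O(dL)$ bits.

## 3 FEDSCP

FEDSCP (**Fed**erated **S**witching **C**utting **P**lanes) maintains a convex function $\Phi_t$ and the probability measure $\mu_t$ on $\mathcal X$ with density proportional to $e^{-\Phi_t}$. Let $c_t$ and $\Sigma_t$ be the mean and covariance of $\mu_t$, and let
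$$\|a\|_t:=(a^\top\Sigma_ta)^{1/2}.$$
For each $h\in\{f,g\}$, the method stores a level $\Delta^h$ and one control variate $u_j^h$ per client.

---

**Algorithm 1** FEDSCP

---

**Input:** accuracy $\epsilon$; parameters $\eta$, $\kappa=\eta/10$, $K$, $T$. Set $\Phi_0=0$, $\Delta^f=\Delta^g=1$, and $u_j^f=u_j^g=0$ for all $j$.

**for** $t=0,\dots,T-1$ **do**

1. **Center.** The server chooses $w_t\in\mathcal X$ and broadcasts $Q(w_t)$. Let $\tilde w_t=\Pi_{\mathcal X}(Q(w_t))$.
2. **Value query.** Each client sends $f_j(\tilde w_t)$ and $g_j(\tilde w_t)$, rounded to within $\epsilon/24$. Their averages are $\hat f_t$ and $\hat g_t$.
3. **Switch.** The server announces $h=f$ if $\hat g_t\le3\epsilon/4$, and $h=g$ otherwise.
4. **Score query.** Client $j$ computes $\nu_j=Q(\nabla h_j(\tilde w_t))$ and $a_j=\nu_j-u_j^h$, and sends a score $s_j\ge\Delta^h$. The server computes a score $s_0\ge\Delta^h$ for $a_0=\frac1n\sum_ju_j^h$. It sets $S_t=s_0+\frac1n\sum_{j=1}^ns_j$.
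5. **Single upload.** The server draws $J$ with $\mathbb P(J=j)=(s_0+s_j)/(nS_t)$. Client $J$ sends $a_J$.
6. **Soft cut.** Set $\Phi_{t+1}=\Phi_t+\phi_t$, where
$$\phi_t(x)=\frac{\eta\langle a_0+a_J,x-w_t\rangle+\kappa[\langle a_J,x-w_t\rangle]_++\kappa[\langle a_0,w_t-x\rangle]_+}{s_0+s_J}.$$
7. **Synchronization.** With probability $\Delta^h/(dS_t)$, the server asks every client for $\nu_j$. In that case, set $u_j^h\leftarrow\nu_j$ and $\Delta^h\leftarrow\Delta^h/2$, and stop if $\Delta^h=2^{-K}$.

**end for**

**Output:** among the iterations with $h=f$, the point $w_t$ with the smallest $\hat f_t$ (any point if there is none).

---

It remains to choose the center and the scores. The analysis needs only

$$|\langle a,w_t-c_t\rangle|\le\eta\|a\|_t\qquad\text{for all }a\in\mathbb R^d,\tag{2}$$

$$\Delta^h+\|a_j\|_t\le s_j\le64\,(\Delta^h+\|a_j\|_t)\qquad\text{for }j=0,\dots,n.\tag{3}$$

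### 3.1 EXACT SCORES

Take $w_t=c_t$, and let $s_j$ be the least power of two that is at least $\Delta^h+\|a_j\|_t$. The server rebroadcasts $a_J$ and $s_J$ in each iteration, and $\sum_j\nu_j$ after each synchronization. Every client then knows $\mu_t$ and can compute its own score.

**Theorem 1.** *(**Communication**) Under Assumptions 1 and 2, there are an absolute constant $\eta$ and parameters $K=\mathcal O(L)$ and $T=\mathcal O(dL)$ for which Algorithm 1 with exact scores returns an $\epsilon$-solution with probability at least $2/3$. Every run uses*

• *$\mathcal O(dL)$ iterations,*

• *$\mathcal O((n+d)L)$ vector uploads,*

• *$\mathcal O(d(n+d)L^2)$ bits in total.*

The proof is in Appendix A. To reach success probability $1-\delta$, run the method $\mathcal O(\log(1/\delta))$ times and apply the output rule to all iterations together. We now look at several regimes.

**Few clients**, i.e., $n\le d$: The cost is $\mathcal O(d^2L^2)$. Up to logarithms, this is the bound of Tsitsiklis & Luo (1987) for two processors. Going from two clients to $d$ clients does not increase it.

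**Cross-device regime**, i.e., $n\ge d$: The average client uploads $\mathcal O(dL^2)$ bits over the entire run, the size of $\mathcal O(L)$ quantized models.

**Comparison with dimension-free methods**: Stochastic subgradient descent and accelerated variance reduction use about $\min\{\epsilon^{-2},\,n+\sqrt n/\epsilon\}$ uploads. Ignoring logarithms, Theorem 1 is better once $1/\epsilon\gtrsim\sqrt n+d/\sqrt n$.

**Client-specific constraints**: If client $j$ requires $w\in C_j$ for a closed convex set $C_j$, take $g_j=\operatorname{dist}(\cdot,C_j)$ and accuracy $\epsilon/n$. The output is then within $\epsilon$ of every $C_j$.

**Principal theoretical hurdles**: The measure $\mu_t$ must keep losing mass without losing $w^*$. The natural approach would bound the variance of the sampled cut in the direction $w^*-w_t$. No useful bound of this kind is available, because the functions are non-smooth and $w^*$ may lie far in the tail of $\mu_t$.

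Convexity does give a one-sided bound. If the control variates are exact subgradients at a point $y$ with $h(y)\ge h(w^*)$, then for every $w$,
$$\frac1n\sum_j\big[\langle\nabla h_j(w)-\nabla h_j(y),\,w^*-w\rangle\big]_+\le\langle\nabla h(y),y-w^*\rangle .$$
The right-hand side does not depend on $w$, so the control variates remain useful however far the iterates move. The hinge terms in $\phi_t$ penalize only the sides on which such a bound holds. They remove mass at a small cost to $w^*$, while the linear term drives down the residual at the next synchronization.

### 3.2 RANDOM PROBES

Clients do not have to track $\mu_t$. Instead, the server takes $w_t$ to be an average of samples from $\mu_t$. It then draws $k$ fresh samples $z_i$ and broadcasts the probes $\xi_i=z_i-w_t$, rounded to within $2^{-K}/4$. The score $s_j$ is the least power of two that is at least
$$9\Delta^h+8\operatorname{median}_{i\le k}|\langle a_j,\xi_i\rangle|.$$

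**Theorem 2.** *(**Polynomial Time**) Suppose also that $\mathcal X$ has a projection oracle and contains a known ball of radius $r$. With $k=\mathcal O(\log(2ndL))$ probes, the success probability, iteration count and uplink bound of Theorem 1 still hold, and the broadcasts total $\mathcal O(d^2L^2k)$ bits.*

*In each iteration, a client performs one projection, $\mathcal O(1)$ oracle calls and $\mathcal O(dk)$ arithmetic operations. The server's total work is polynomial in $n$, $d$, $L$ and $\log(D/r)$.*

### 3.3 PARTIAL PARTICIPATION

In the sampling model of FEDSGM, broadcasts reach all clients, but only a uniformly random set of $m$ clients can respond in each round. The guarantee for FEDSGM then contains a sampling term that does not vanish as the number of rounds grows. FEDSCP can wait for missing answers, since waiting costs no bits.

**Corollary 1.** *Under uniform sampling of $m$ clients per round, Theorems 1 and 2 hold with the same accuracy and bit counts. The expected number of rounds is $\mathcal O(\frac nm\,dL\log(2n))$.*

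## 4 LOWER BOUNDS

**Theorem 3.** *Consider any randomized protocol that returns an $\epsilon$-solution with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2.*

• ***Bits:*** *If $\epsilon\le GD/(48n)^3$, then on some instance the expected total uplink is at least $\frac1{18}nd\log_2(GD/\epsilon)$ bits. This holds even if the downlink is free.*

• ***Rounds:*** *Suppose $\epsilon\le GD/(Cnd)^3$ for a large absolute constant $C$. Suppose also that $m$ clients are sampled uniformly per round, and that each active client accesses its functions through $\mathcal O(1)$ oracle calls in $\mathcal X$. Then on some instance the expected number of rounds is $\Omega(\frac nm\,dL)$.*

Both parts adapt standard arguments, credited in Appendix A. The hard instance for the first part simply asks for the mean of $n$ vectors. Thus, for $n\ge d$ and $\epsilon$ in the stated range, the bit complexity of (1) lies between $\Omega(ndL)$ and $\mathcal O(ndL^2)$. The second part matches Corollary 1 up to a factor $\log(2n)$.

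## 5 CONCLUSION, LIMITATIONS, AND FUTURE WORKS

Scalar queries, one-sided control variates and soft cuts reduce the communication of constrained convex federated optimization from $\tilde{\mathcal O}(nd^2)$ to $\tilde{\mathcal O}(nd+d^2)$. When $n\ge d$, this determines the high-accuracy bit complexity up to one logarithm.

Several limitations remain. We do not prove that the $d^2$ term is necessary when $n<d$. Each broadcast is counted once, and each client still receives $\tilde{\mathcal O}(d^2)$ bits, so the total does not carry over to point-to-point downlinks. The local functions are evaluated exactly. The constants are large, the server must sample from log-concave measures, and we report no experiments. Natural next steps are to reduce the server's work and to find the best trade-off between what each client sends and what it receives.

## REFERENCES

Alistarh, D. and Korhonen, J. H. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222, 2020.

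Anonymous. FedSGM: A unified framework for constraint aware, bidirectionally compressed, multi-step federated optimization. Manuscript.

Bertsimas, D. and Vempala, S. Solving convex programs by random walks. *J. ACM*, 2004.

Blum, A. and Kalai, A. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.

Braun, G., Guzmán, C., and Pokutta, S. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 2017.

Chen, W., Horváth, S., and Richtárik, P. Optimal client sampling for federated learning. *TMLR*, 2022.

Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S., and Ye, G. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. *NeurIPS*, 2022.

Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D., and Ye, G. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.

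Hazan, E., Agarwal, A., and Kale, S. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

Islamov, R., As, Y., and Fatkhullin, I. Safe-EF: Error feedback for nonsmooth constrained optimization. *ICML*, 2025.

Jambulapati, A., Lee, J. R., Liu, Y. P., and Sidford, A. Sparsifying sums of norms. *FOCS*, 2023.

Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

Kerger, P. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

Kovalev, D., Horváth, S., and Richtárik, P. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.

Lee, Y. T., Sidford, A., and Vempala, S. Efficient convex optimization with membership oracles. *COLT*, 2018.

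Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Palenzuela, K., Dadras, A., Yurtsever, A., and Löfstedt, T. Provable reduction in communication rounds for non-smooth convex federated learning. arXiv:2503.21627, 2025.

Polyak, B. T. A general method for solving extremal problems. *Doklady Akademii Nauk SSSR*, 1967.

Salgia, S., Pavlovic, N., Chi, Y., and Zhao, Q. Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization. arXiv:2501.03222, 2025.

Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*, 2018.

Tsitsiklis, J. N. and Luo, Z.-Q. Communication complexity of convex optimization. *J. Complexity*, 1987.

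Upadhyay, A., Moon, S. B., Luo, Z., and Hashemi, A. Variance reduction for stochastic switching in functionally constrained federated optimization. arXiv:2601.16897, 2026.

Vempala, S., Wang, R., and Woodruff, D. The communication complexity of optimization. *SODA*, 2020.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

# APPENDIX

## A THEOREMS AND LEMMAS

We use three standard facts about log-concave measures (Lovász & Vempala, 2007).

- **(F1)** Linear images of log-concave random vectors are log-concave.
- **(F2)** A real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\mathbb P(|Z|>s)\le e^{1-s}$.
- **(F3)** Let $\Phi$ be convex and $\Lambda$-Lipschitz on a convex body of diameter at most $1$ that contains a known ball of radius $r$. Given evaluation and membership oracles, one can sample within total variation $\gamma$ of the density proportional to $e^{-\Phi}$. The work, including the initial approximate minimization of $\Phi$, is polynomial in $d$, $\log(1/r)$, $\log(2+\Lambda)$ and $1/\gamma$.

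The density bound in (F2) gives $\mathbb E|Z|\ge1/4$, and hence $\mathbb E[Z]_+\ge1/8$. The tail bound gives an absolute constant $M$ with
$$\mathbb E\big[(|Z|+1)^2e^{(|Z|+1)/2}\big]\le M.$$

**Parameters.** Set
$$\eta=\frac1{800(1+M)},\qquad\kappa=\frac\eta{10},\qquad C_0=9+\frac3\kappa,\qquad C_1=\lceil6400\,C_0\rceil .$$
Let $K$ be the least integer with $K\ge\ln C_1$ and $2^K/K\ge11C_0/\epsilon$, and let $T=C_1dK$. Then $K=\mathcal O(L)$ and $T=\mathcal O(dL)$.

**Terminology.** Iteration $t$ is *successful* if $h=f$ and $f(w_t)\le f(w^*)+\epsilon/2$. It is *accurate* if (2) and (3) hold and, for every client $j$,
$$\|\nu_j\|\le2,\qquad h_j(x)\ge h_j(w_t)+\langle\nu_j,x-w_t\rangle-\epsilon/8\quad\text{for all }x\in\mathcal X.\tag{4}$$

Let $\tau$ be the index of the first iteration that is successful or inaccurate. If there is none, let $\tau$ be the number of iterations performed. Thus every iteration $t<\tau$ is accurate and unsuccessful.

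Let $\Delta_t$ be the value of $\Delta^h$ in Step 4 of iteration $t$. Define the residual
$$R_t:=\Big\langle\frac1n\sum_j\nu_j,\ w_t-w^*\Big\rangle .$$
Put $A_t:=R_{t'}$ if $t'<t$ is the most recent synchronization of the function selected at time $t$. Put $A_t:=2$ if that function has not yet been synchronized.

### A.1 LEMMAS

**Lemma 1** (Quantization and Switching). *Algorithm 1 always satisfies (4). If some iteration is successful, the output is an $\epsilon$-solution. For every $t<\tau$,*
$$h(w_t)-h(w^*)\ge\epsilon/2,\qquad R_t\ge3\epsilon/8 .$$

*Proof.* Projection is nonexpansive, so $\|\tilde w_t-w_t\|\le\epsilon/24$. Start from the subgradient inequality at $\tilde w_t$. Replace $h_j(\tilde w_t)$ by $h_j(w_t)$, then $x-\tilde w_t$ by $x-w_t$, and then the subgradient by $\nu_j$. Each replacement costs at most $\epsilon/24$. Since $\|\nu_j\|\le1+\epsilon/24$, this proves (4).

The estimates $\hat f_t$ and $\hat g_t$ are within $\epsilon/12$ of $f(w_t)$ and $g(w_t)$. Hence every iteration with $h=f$ has $g(w_t)\le\epsilon$. If one of them is successful, the output has objective at most $f(w^*)+\epsilon/2+\epsilon/6$.

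Now let $t<\tau$. If $h=f$, the first inequality holds because the iteration is unsuccessful. If $h=g$, then $g(w_t)>3\epsilon/4-\epsilon/12>\epsilon/2$, while $g(w^*)\le0$. Averaging (4) at $x=w^*$ gives $R_t\ge\epsilon/2-\epsilon/8$. $\square$

**Lemma 2** (One-Sided Control Variates). *For every $t<\tau$,*
$$\frac1n\sum_{j=1}^n[\langle a_j,w^*-w_t\rangle]_+\le A_t,\qquad[\langle a_0,w_t-w^*\rangle]_+\le R_t+A_t .$$

*Proof.* If $h$ has not been synchronized, then $a_j=\nu_j$, and the first bound follows from $\|\nu_j\|\le2$.

Otherwise, let $t'$ be its last synchronization, and write $y=w_{t'}$ and $u_j=u_j^h$. Applying (4) at times $t$ and $t'$ gives
$$\langle\nu_j,w^*-w_t\rangle\le h_j(w^*)-h_j(w_t)+\epsilon/8,$$
$$\langle u_j,w_t-y\rangle\le h_j(w_t)-h_j(y)+\epsilon/8 .$$
Add these inequalities, and add $\langle u_j,y-w^*\rangle$ to both sides:
$$\langle a_j,w^*-w_t\rangle\le b_j:=h_j(w^*)-h_j(y)+\langle u_j,y-w^*\rangle+\epsilon/4 .$$
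By (4) at time $t'$, we have $b_j\ge0$, so $b_j$ also bounds the positive part. By Lemma 1,
$$\frac1n\sum_jb_j=R_{t'}-\big(h(y)-h(w^*)\big)+\epsilon/4\le R_{t'}=A_t .$$

For the second bound, the identity $\frac1n\sum_j\nu_j=a_0+\frac1n\sum_{j=1}^na_j$ gives
$$\langle a_0,w_t-w^*\rangle=R_t+\frac1n\sum_{j=1}^n\langle a_j,w^*-w_t\rangle\le R_t+A_t .$$
The right-hand side is positive, so it also bounds the positive part. $\square$

**Lemma 3** (A Soft Cut Removes Mass). *For $t<\tau$, let $\theta_t:=(\|a_0\|_t+\|a_J\|_t)/(s_0+s_J)$. For every outcome of $J$,*
$$\int e^{-\phi_t}\,d\mu_t\le e^{-\kappa\theta_t/10}.$$

*Proof.* By (3), $\theta_t\le1$. If $\theta_t=0$, then $\phi_t=0$ because $\Sigma_t$ is positive definite. So assume $\theta_t>0$. For $x\sim\mu_t$, put
$$r_1=\frac{\langle a_J,x-w_t\rangle}{s_0+s_J},\qquad r_2=\frac{\langle a_0,w_t-x\rangle}{s_0+s_J}.$$
Then $\phi_t=\eta(r_1-r_2)+\kappa([r_1]_++[r_2]_+)$.

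By (F1) and (2), we can write $r_i=\alpha_i(Z_i+e_i)$. Here $Z_i$ is log-concave with mean $0$ and variance $1$, $|e_i|\le\eta$, $\alpha_i\ge0$, and $\alpha_1+\alpha_2=\theta_t$. Therefore
$$\mathbb E\phi_t\ge\theta_t\big(\kappa/8-\kappa\eta-\eta^2\big).$$

Also $|\phi_t|\le2\eta\theta_tY$, where $Y=\sum_i(\alpha_i/\theta_t)(|Z_i|+1)$. The function $y^2e^{y/2}$ is convex for $y\ge0$, so $\mathbb E[Y^2e^{Y/2}]\le M$. Using $e^{-v}\le1-v+\frac12v^2e^{|v|}$ and $2\eta\theta_t\le\frac12$, we obtain
$$\mathbb Ee^{-\phi_t}\le1-\theta_t\big(\kappa/8-\kappa\eta-\eta^2-2M\eta^2\big).$$
Finally, $\kappa\eta+\eta^2+2M\eta^2\le2(1+M)\eta^2=\kappa/40$, and $\kappa/8-\kappa/40=\kappa/10$. $\square$

**Lemma 4** (Potential Inequality). *On every run,*
$$\frac\kappa{10}\sum_{t<\tau}\theta_t\le\sum_{t<\tau}\phi_t(w^*)+3dK .$$

*Proof.* Let $V=\operatorname{vol}(\mathcal X)^{-1}\int_{\mathcal X}e^{-\Phi_\tau}$. Multiplying the bounds of Lemma 3 gives
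$$\ln V\le-\frac\kappa{10}\sum_{t<\tau}\theta_t .$$

For $t<\tau$ we have $\|a_J\|\le4$, $\|a_0\|\le2$ and $s_0+s_J\ge2^{-K}$. Hence each $\phi_t$ is $2^K$-Lipschitz. Let $\gamma=2^{-K}/(C_1K)$. The set $(1-\gamma)w^*+\gamma\mathcal X$ lies in $\mathcal X$ and has relative volume $\gamma^d$. On this set,
$$\Phi_\tau\le\Phi_\tau(w^*)+\gamma T2^K=\Phi_\tau(w^*)+d .$$
Consequently,
$$\ln V\ge-\Phi_\tau(w^*)-d\,(1+\ln K+K\ln2+\ln C_1)\ge-\Phi_\tau(w^*)-3dK .$$
Combining the two bounds on $\ln V$ proves the lemma. $\square$

**Lemma 5** (Convergence). *Suppose that, with probability at least $1-p_0$, every iteration is accurate. Then some iteration is successful with probability at least $4/5-p_0$.*

*Proof.* Define
$$\omega_t=\Delta_t/S_t,\qquad\rho_t=R_t/\Delta_t,\qquad\beta_t=A_t/\Delta_t .$$
Let $\mathbb E_t$ denote expectation conditional on everything up to the end of Step 4 of iteration $t$. That history determines these three quantities and the event $\{t<\tau\}$. All sums below run over $t<\tau$, and they have boundedly many bounded terms.

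**Step 1: averaging over the uploading client.** For any numbers $\psi_1,\dots,\psi_n$ determined by the history,
$$\mathbb E_t\Big[\frac{\psi_J}{s_0+s_J}\Big]=\frac1{S_t}\cdot\frac1n\sum_{j=1}^n\psi_j .$$
By (3), $\theta_t\ge\frac1{64}-\frac{2\Delta_t}{s_0+s_J}$. Thus $\mathbb E_t\theta_t\ge\frac1{64}-2\omega_t$. By Lemma 2 and $\eta=10\kappa$,
$$\mathbb E_t\phi_t(w^*)\le\frac{-\eta R_t+\kappa A_t+\kappa(R_t+A_t)}{S_t}=\kappa\,\omega_t(2\beta_t-9\rho_t).$$
Take expectations in Lemma 4 and divide by $\kappa$:
$$\frac{\mathbb E\tau}{640}+9\,\mathbb E\sum\omega_t\rho_t\le2\,\mathbb E\sum\omega_t\beta_t+\frac15\,\mathbb E\sum\omega_t+\frac{3dK}\kappa .\tag{5}$$

**Step 2: passing to synchronizations.** Let $I_t$ indicate a synchronization at time $t$. Since $\mathbb E_tI_t=\omega_t/d$, dividing (5) by $d$ gives
$$\frac{\mathbb E\tau}{640\,d}+9\,\mathbb E\sum I_t\rho_t\le2\,\mathbb E\sum I_t\beta_t+\frac15\,\mathbb E\sum I_t+\frac{3K}\kappa .\tag{6}$$

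Each of the two functions is synchronized at most $K$ times, so $\sum I_t\le2K$. At the first synchronization of a function, $\beta_t=2$. At a later one, let $t'$ be the preceding synchronization of the same function. Then $A_t=R_{t'}$ and $\Delta_t=\Delta_{t'}/2$, so $\beta_t=2\rho_{t'}$. All $\rho_t$ with $t<\tau$ are positive by Lemma 1. Hence, on every run,
$$\sum I_t\beta_t\le4+2\sum I_t\rho_t .$$
Substituting into (6) yields
$$\frac{\mathbb E\tau}{640\,d}+5\,\mathbb E\sum I_t\rho_t\le8+\frac{2K}5+\frac{3K}\kappa\le C_0K .\tag{7}$$

**Step 3: bounding failure.** A run in which every iteration is accurate and unsuccessful ends in one of two ways.

In the first, $\tau=T$. By (7) and Markov's inequality, this has probability at most $640\,C_0/C_1\le1/10$.

In the second, an iteration $t<\tau$ performs the $K$-th synchronization of some function. Then $\Delta_t=2^{1-K}$, and Lemma 1 gives $I_t\rho_t\ge\frac3{16}\epsilon2^K$. By (7) and Markov's inequality, this has probability at most
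$$\frac{16\,C_0K}{15\,\epsilon\,2^K}\le\frac{16}{165}<\frac1{10}.$$

Adding the probability $p_0$ of an inaccurate iteration completes the proof. $\square$

### A.2 PROOFS OF THEOREMS

**Proof of Theorem 1.** The exact center and scores satisfy (2) and (3), and Lemma 1 gives (4). So Lemma 5 applies with $p_0=0$. By Lemma 1, the output is an $\epsilon$-solution with probability at least $4/5$.

There are at most $T$ single uploads and at most $2K$ synchronizations. The number of vector uploads is therefore at most $T+2Kn=\mathcal O((n+d)L)$.

In each iteration, the values cost $\mathcal O(nL)$ bits. Each score is a power of two between $2^{-K}$ and an absolute constant, so the scores cost $\mathcal O(n\log K)$ bits. The grid vectors $Q(w_t)$ and $a_J$ cost $\mathcal O(dL)$ bits, and the index $J$ costs $\mathcal O(\log(2n))$ bits. Over $T$ iterations, the total is $\mathcal O(d(n+d)L^2)$.

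Each synchronization costs $\mathcal O(ndL)$ uplink bits and $\mathcal O(d(L+\log n))$ broadcast bits. Together, the synchronizations add $\mathcal O(ndL^2)$. $\square$

**Proof of Theorem 2.** First suppose that the server samples exactly from $\mu_t$.

*Center.* Let $w_t$ be the average of $N=\lceil40Td/\eta^2\rceil$ independent samples. Then $\mathbb E\|\Sigma_t^{-1/2}(w_t-c_t)\|^2=d/N$. By Markov's inequality and a union bound, (2) fails in some iteration with probability at most $1/40$.

*Scores.* Suppose (2) holds, and condition on $a_0,\dots,a_n$, which do not depend on the probes. Before rounding, $\langle a_j,\xi_i\rangle=\|a_j\|_t(Z+e)$, with $Z$ as in (F2) and $|e|\le\eta$. By (F2),
$$\mathbb P(|Z+e|<1/8)\le1/4,\qquad\mathbb P(|Z+e|>4)\le e^{-2}<1/4 .$$
Rounding changes each inner product by at most $2^{-K}\le\Delta_t$. For odd $k$, Hoeffding's inequality shows that, with probability at least $1-2e^{-k/8}$, the median lies in
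$$\big[\,\|a_j\|_t/8-\Delta_t,\ \ 4\|a_j\|_t+\Delta_t\,\big].$$
On that event, $\Delta_t+\|a_j\|_t\le s_j\le34\Delta_t+64\|a_j\|_t$, which gives (3). Take the least odd $k\ge8\ln(80(n+1)T)$. The total failure probability for the scores is then at most $1/40$.

*Sampling.* Each $\Phi_t$ is an explicit convex function with Lipschitz constant at most $T2^K$. Use (F3) with error $1/(40T(N+k))$ per sample. The resulting run can be coupled to the exact-sampling run except with probability $1/40$, and it takes polynomial time.

By Lemmas 1 and 5, the success probability is at least $4/5-3/40>2/3$. The uplink is counted as in Theorem 1. The broadcasts in one iteration cost $\mathcal O(kdL)$ bits. $\square$

**Proof of Corollary 1.** An iteration has three uplink stages: values, scores and vectors. Extend each stage until all required clients have been active. Each client sends its message only once, so the transcript is unchanged. A stage lasts more than $s$ rounds with probability at most $ne^{-sm/n}$. Its expected length is therefore $\mathcal O(\frac nm\log(2n))$. $\square$

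**Proof of Theorem 3.** *Bits.* We use a packing argument in the manner of Tsitsiklis & Luo (1987) and Alistarh & Korhonen (2020). Let $\mathcal X$ be the ball of radius $1/2$ about the origin. Let $\mathcal P$ be a maximal $3n\sqrt\epsilon$-separated subset of $\mathcal X$. Comparing volumes gives $|\mathcal P|\ge(6n\sqrt\epsilon)^{-d}$. Since $\epsilon\le(48n)^{-3}$, we have $6n\sqrt\epsilon\le\epsilon^{1/6}/8$. Hence
$$b:=\log_2|\mathcal P|-3\ge\tfrac d6\log_2(1/\epsilon).$$

Draw $v_1,\dots,v_n$ independently and uniformly from $\mathcal P$. Set $f_j(w)=\frac12\|w-v_j\|^2$ and $g_j=0$. An $\epsilon$-solution is within $\sqrt{2\epsilon}$ of $\frac1n\sum_jv_j$.

Fix a client $j$, all random coins, and all inputs except $v_j$. The output is then a function of the bit string sent by client $j$. Distinct values of $v_j$ give means at distance at least $3\sqrt\epsilon>2\sqrt{2\epsilon}$. So each string leads to a correct output for at most one value of $v_j$.

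There are fewer than $2^{b+1}=|\mathcal P|/4$ strings of length at most $b$. Client $j$ therefore sends more than $b$ bits with probability at least $2/3-1/4>1/3$. Summing over clients gives an expected uplink of at least $nb/3$. Some instance attains this average.

*Rounds.* We use the classical lower bound on the cube (Nemirovski & Yudin, 1983; Braun et al., 2017). Consider convex functions on $[-1,1]^d$ with subgradients of $\ell_1$-norm at most $1$. For $\epsilon'$ below an absolute constant, any randomized method that reaches accuracy $\epsilon'$ with probability $1/2$ needs $\Omega(d\log(1/\epsilon'))$ first-order calls in the worst case.

Give such a function to client 1, shifted to vanish at the origin, and set all other functions to zero. Then $G=1$ and $D=2\sqrt d$, and other values follow by rescaling. An $\epsilon$-solution minimizes $f_1$ to accuracy $\epsilon'=n\epsilon$. The hypothesis on $\epsilon$ gives $\log(1/\epsilon')=\Omega(L)$.

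Suppose the expected number of rounds is at most $T'$ on every instance. Then client 1 makes $\mathcal O(mT'/n)$ calls in expectation. Stopping after ten times this bound lowers the success probability by at most $1/10$, which leaves it above $1/2$. Hence $mT'/n=\Omega(dL)$. $\square$

## B DERIVATIVE-FREE EXTENSION OF FEDSCP

A client that does not upload needs only its score, and the score can be computed from function values. In this appendix we count oracle calls and work in exact arithmetic.

**Theorem 4.** *Suppose, in the setting of Theorem 2, that all $f_j$ and $g_j$ are convex and $G$-Lipschitz on $\mathbb R^d$. An $\epsilon$-solution can be found with probability at least $2/3$ using either*

• *$\mathcal O((n+d)L)$ subgradients and $\mathcal O(ndL\log(2ndL))$ values of the individual functions, or*

• *no subgradients and $\mathcal O\big(ndL\log(2ndL)+d^2L\big)$ values.*

*Proof.* We take finite differences at a random point, as Lee et al. (2018) do. Replace $\tilde w_t$ by a uniform point $z$ in the cube of half-width $\sigma=\epsilon/(24\sqrt d)$ centered at $w_t$. Draw $z$ independently of the probes, and leave the probes unrounded. Since $\|z-w_t\|\le\epsilon/24$, the value estimates in Lemma 1 are unaffected.

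For a fixed $v$ with $\|v\|\le1$, put $q_v(z)=(h_j(z+\lambda v)-h_j(z))/\lambda$. Convexity gives
$$q_v(z-\lambda v)\le\langle\nabla h_j(z),v\rangle\le q_v(z).$$
We have $|q_v|\le1$, and the laws of $z$ and $z-\lambda v$ are within $\lambda\sqrt d/(2\sigma)$ in total variation. Hence
$$\mathbb E\,\big|q_v(z)-\langle\nabla h_j(z),v\rangle\big|\le\lambda\sqrt d/\sigma .$$

Apply this bound to all $2n$ functions, all $d$ coordinate directions, all $k$ probes and all $T$ iterations. Choose $\lambda$ to be a sufficiently small inverse polynomial in $n$, $d$ and $1/\epsilon$. By Markov's inequality and a union bound, all errors are at most $2^{-K}/(24\sqrt d)$, except with probability $1/40$.

Define $\nu_j$ either as $\nabla h_j(z)$ or as the vector of coordinate difference quotients. On the event above, $\|\nu_j-\nabla h_j(z)\|\le2^{-K}/24\le\epsilon/24$, so (4) holds as in Lemma 1.

To compute its score, client $j$ uses $q_{\xi_i}(z)-\langle u_j^h,\xi_i\rangle$ in place of $\langle a_j,\xi_i\rangle$. The error is at most $2^{-K}$, which the proof of Theorem 2 allows. The success probability is therefore at least $4/5-4/40>2/3$.

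The value and score queries use $\mathcal O(nkT)$ function values. The vector $\nu_j$ has to be computed only when client $j$ uploads, which happens $\mathcal O((n+d)L)$ times in total. Each such computation costs one subgradient or $d$ further values. $\square$

## C RELATED WORKS

**Switching methods.** The switching rule is due to Polyak (1967). Islamov et al. (2025) combined it with error feedback and bidirectional compression. FEDSGM added local steps, client sampling and soft switching, and Upadhyay et al. (2026) study variance reduction for stochastic switching. For unconstrained non-smooth problems, local steps reduce the number of rounds to order $1/\epsilon$ (Scaman et al., 2018; Palenzuela et al., 2025). All of these guarantees are polynomial in $1/\epsilon$.

**Communication at high accuracy.** Tsitsiklis & Luo (1987) gave a cutting-plane protocol with $\tilde{\mathcal O}(d^2)$ bits for two processors. Alistarh & Korhonen (2020) proved lower bounds of order $nd$ times a logarithm in the coordinator model. Vempala et al. (2020) treat linear systems, regression and linear programming.

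The closest work is Ghadiri et al. (2024). They obtain $\tilde{\mathcal O}(nd+d^2)$ for least squares, even with point-to-point communication. For general convex sums, building on Dong et al. (2022), they obtain $\tilde{\mathcal O}(\sum_jd_j^2)$ when $f_j$ depends on $d_j$ coordinates. This is $\tilde{\mathcal O}(nd^2)$ when all clients share the full model.

Salgia et al. (2025) use cutting planes with $\tilde{\mathcal O}(d^2)$ bits per client and give a lower bound in a private statistical model. That model differs from (1), where every client knows its convex functions exactly. Sparsification (Jambulapati et al., 2023) replaces a sum of norms by $\tilde{\mathcal O}(d/\epsilon^2)$ terms, which is again polynomial in $1/\epsilon$.

**Derivative-free optimization.** Treating $f$ as one black box takes $\tilde{\mathcal O}(d^2)$ evaluations (Lee et al., 2018), hence $\tilde{\mathcal O}(nd^2)$ component values. Kerger (2026) proves a near-quadratic lower bound for a single black box. Theorem 4 shows that, when $n\ge d$ and the components are visible, the equivalent of $\tilde{\mathcal O}(d)$ full evaluations suffices.

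### C.1 NOVELTY IN COMPARISON TO BASELINES

Several ingredients of FEDSCP are borrowed. Cutting at a sampled centroid comes from Bertsimas & Vempala (2004). Continuous exponential weights and the shrinking argument in Lemma 4 appear in Blum & Kalai (1999) and Hazan et al. (2007). Snapshot control variates come from SVRG (Johnson & Zhang, 2013), and random refreshing from its loopless form (Kovalev et al., 2020). Chen et al. (2022) sample clients according to the norms of their updates.

What we add is the hinge-shaped cut, matched to the one-sided bounds of Lemma 2, and the synchronization rule behind (7). Together they let a cutting-plane method run on one client's vector per iteration, with only logarithmically many uploads from everyone.
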